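# When Semantically Convergent Additional Information Is Useful

Claude

*Autonomous unpublished manuscript*

A learner receives the positive and negative examples of a language, together with an infinite sequence of grammars of which all but finitely many are correct. It must converge to one correct grammar. We characterize the classes of r.e. languages that can be identified in this way. The characterization shows that the sequence has just one use, which is to extract the halting problem from the examples. The sequence is therefore useless for Turing incomplete languages. For complete languages it can be useful: Chaitin's Ω numbers can be identified with it, but not without it, even with a small fixed probability of success. We then let the learner question the source of the grammars. For every unidentifiable class of recursive (or low) languages, we construct a source that converges semantically on *every* r.e. language and yet, used as an oracle, enables no machine to identify the class.

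## 1. INTRODUCTION

Imagine a programmer whose employer supplies examples of the desired behavior and also keeps sending drafts of the program. From some day on every draft is correct, but the drafts may never stop changing, and the programmer has to settle on one final program. Are the drafts worth reading? Would it help if the programmer could also ask what the employer would have drafted for any other job? We study both questions in Gold's model of identification in the limit [Gol67].

The picture of programmer and employer comes from Freivalds and Wiehagen [FW79], who showed that a bound on the size of a correct program makes all recursive functions identifiable. Hoyrup and Rojas [HR17] and Brattka [Bra23] have analyzed what a single program reveals beyond its behavior. Fulk [Ful02] introduced sequences of grammars that converge only semantically. His grammars generate the complement of the target, which confines the model to recursive languages. He proved that such a sequence is worth less than a single grammar and at least as much as negative examples, and he asked whether it is worth more than negative examples.

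On the side of oracles, Adleman and Blum [AB91] proved that exactly the high oracles allow syntactic convergence on all recursive functions. Fortnow et al. [FGJ+94] found a low oracle that allows semantic convergence on all of them; see also [KS96]. Kaufmann and Stephan [KaS01] considered learners that must work with every oracle meeting a specification.

We treat all r.e. languages, and find that the value of the drafts changes exactly at the halting problem. Theorem 1 characterizes learning with drafts in terms of learners that receive none. It implies that drafts never help with incomplete languages. Theorem 2 gives a natural class for which they do help. Theorem 3 concerns the second question. It says that an oracle for semantic identification of all r.e. languages can be chosen so that any countably many unsolvable limit problems on low inputs remain unsolvable. The learner may here depend on the oracle. A negative answer to Fulk's question is one special case.

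## 2. MATHEMATICAL PRELIMINARIES

Unexplained notions can be found in [Odi89] and [DH10]. We write $W_i$ for the r.e. set with grammar $i$, and $W_{i,s}$ for its finite part enumerated by stage $s$. The $d$th set r.e. in $X$ is $W_d^X$. The halting problem is $K$. For $n\in K$, let $s_n$ be the halting time of $n$, and put $K_s=\{n\in K\mid s_n<s\}$. An r.e. set $L$ is *complete* if $K\le_T L$. A set $X$ is *low* if $X'\le_T K$ and *high* if $K'\le_T X'$.

Sets are identified with their characteristic sequences. For a sequence $X$, its initial segment of length $n$ is $X[n]$. Finite objects are coded as numbers, and "least" refers to the codes.

A sequence is *random* if it passes every Martin-Löf test. That is, it lies outside $\bigcap_b U_b$ whenever the $U_b$ are uniformly effectively open and $U_b$ has measure at most $2^{-b}$. We use the following standard facts about $\Pi^0_1$ classes of sets, or of finite tuples of sets.

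(F1) Emptiness of a $\Pi^0_1(X)$ class is $\Sigma^0_1(X)$, uniformly in $X$ and an index of the class.

(F2) Every nonempty $\Pi^0_1(X)$ class has a member $Z$ with $(X\oplus Z)'\le_T X'$ [JS72].

(F3) Isolated members of $\Pi^0_1$ classes are recursive. No random sequence is recursive, and some nonempty $\Pi^0_1$ class contains only random sequences.

A *machine* is a total recursive map from finite inputs to $N=\{0,1,2,\dots\}$. Machines with an oracle may be partial. A machine $\mathbf M$ *converges to $e$ on $X$* if $\mathbf M(X[n])=e$ for all but finitely many $n$. We often use the following observation. If a property of numbers is uniformly co-r.e. in the input and some number has it, then a machine can converge to the least such number.

DEFINITION 1 [Gol67, CL82]. $\mathbf M$ **InfEx**-*identifies* $L$ if it converges on $L$ to a grammar for $L$. It **InfBc**-*identifies* $L$ if $\mathbf M(L[n])$ is a grammar for $L$ for all but finitely many $n$. It **TxtEx**-*identifies* $L$ if it converges to a grammar for $L$ on every *text* for $L$, that is, on every enumeration of $L$ with pauses allowed.

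The name of a criterion also denotes the collection of classes identified by a single machine under that criterion. We write $\mathbf{InfEx}[A]$ when the machine has oracle $A$. A *probabilistic* machine receives $n$ fair coin tosses along with $L[n]$.

### 2.1. Advice and Advisers

DEFINITION 2. A sequence $G\colon N\to N$ is *advice for* $L$ if $W_{G(j)}=L$ for all but finitely many $j$. A machine $\mathbf M$ **SInfEx**-*identifies* an r.e. language $L$ if, for all advice $G$ for $L$, the sequence $\mathbf M(L[n],G[n])$ converges to a grammar for $L$.

The criterion **STxtEx** is defined in the same way, with an arbitrary text for $L$ in place of the characteristic sequence. Fulk's criterion **CSTxtEx** applies to recursive languages and supplies a text for $L$ and advice for $\overline L$. (Convergence is written as an iterated limit in [Ful02], but the proof of Theorem 1 there uses the diagonal sequence, as we do.)

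An employer who can be questioned about other jobs is modeled by an oracle.

DEFINITION 3. An *adviser* is a function $\Lambda$ from binary strings to $N$ such that, for every r.e. language $L$, the sequence $n\mapsto\Lambda(L[n])$ is advice for $L$.

Every class in **SInfEx** is thus in $\mathbf{InfEx}[\Lambda]$ for every adviser $\Lambda$. Our result on advisers holds for any task that calls for convergence to a number.

DEFINITION 4. A *problem* $P$ assigns to each of certain sets $X$, its *instances*, a set $P(X)\subseteq N$. Machines $\mathbf M_1,\dots,\mathbf M_k$ *solve* $P$ if on each instance $X$ at least one of them converges to a member of $P(X)$. No effectiveness is required of $P$.

The last definition describes a way of obtaining the halting problem from a language together with an arbitrary grammar for it.

DEFINITION 5. Put $V_d(L,g)=\{x\mid\langle g,x\rangle\in W_d^L\}$. The number $d$ is *safe* for an r.e. language $L$ if $V_d(L,g)\subseteq\overline K$ for every grammar $g$ for $L$. It is a *key* for $L$ if $V_d(L,g)=\overline K$ for every such $g$.

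An r.e. language has a key if and only if it is complete.

## 3. RESULTS

We begin with the device from the proof of the Rice–Shapiro theorem; compare [HR17, Lemma 3.1]. Let $w$ be a recursive function such that the grammar $w(n,r,p)$ enumerates $W_{r,s}$ for every $s$ with $n\notin K_s$, and also enumerates $W_p$ if $n\in K$. Thus

$$
W_{w(n,r,p)}=\begin{cases}W_r&\text{if }n\notin K,\\ W_{r,s_n}\cup W_p&\text{if }n\in K.\end{cases}\tag{1}
$$

For any set $Y$ and number $p$, let

$$R(Y,p)=\{w(n,r,p)\mid n\in K,\ r\in N,\ W_{r,s_n}\subseteq Y\}.$$

LEMMA 1. (a) *$R(Y,p)$ is r.e. in $Y$, uniformly in $Y$ and $p$, and contains the nonempty set $R(\varnothing,p)$.*

(b) *If $W_p=Y$, then every member of $R(Y,p)$ is a grammar for $Y$.*

(c) *Let $W_r=Y$ and let $p$ be arbitrary. If $n\notin K$, then $w(n,r,p)$ is a grammar for $Y$. If $n\in K$, then $w(n,r,p)\in R(Y,p)$.*

*Proof.* For nonemptiness in (a), take $n\in K$ and $W_r=\varnothing$. The rest is immediate from (1) and the definition of $R$. ∎

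The first theorem says that a learner with advice is exactly as strong as a learner without advice that may present a key in place of a grammar.

THEOREM 1. *A class $\mathscr L$ of r.e. languages is in* **SInfEx** *if and only if some machine, without advice, converges on each $L\in\mathscr L$ to a pair $\langle e,d\rangle$ such that*

(i) *$d$ is safe for $L$, and*

(ii) *$e$ is a grammar for $L$ or $d$ is a key for $L$.*

*Proof.* We prove the two directions separately. The first uses a locking argument in the manner of [BB75].

CLAIM 1. *The condition is necessary.*

*Proof.* Let $\mathbf M$ **SInfEx**-identify $\mathscr L$, and let $L\in\mathscr L$. For a finite sequence $\sigma$ of numbers, write $\mathbf M_L(\sigma)$ for $\mathbf M(L[|\sigma|],\sigma)$. Let $\sigma g^k$ be $\sigma$ followed by $k$ copies of $g$. Call a pair $(\sigma,p)$ *refuted* if

$$\mathbf M_L(\sigma g^k)\ne\mathbf M_L(\sigma)\quad\text{for some }g\in R(L,p)\text{ and some }k.$$

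Being refuted is uniformly r.e. in $L$.

Some pair is unrefuted. Otherwise, fix a grammar $p$ for $L$ and apply refutations repeatedly, starting from the empty sequence. This yields an infinite sequence of members of $R(L,p)$ on which $\mathbf M_L$ does not converge. By Lemma 1(b) that sequence is advice for $L$, a contradiction.

So a machine can converge to the least unrefuted pair $(\sigma,p)$. The number $p$ in this pair need not be a grammar for $L$. The machine outputs $e=\mathbf M_L(\sigma)$ together with an index $d$, computed from $\sigma$, $p$ and $e$, such that

$$V_d(L,g)=\{n\mid(\exists k)[\mathbf M_L(\sigma\,w(n,g,p)^k)\ne e]\}.$$

Let $g$ be a grammar for $L$. If $n\in K$, then $w(n,g,p)\in R(L,p)$. Since the pair is unrefuted, $n\notin V_d(L,g)$. This proves (i).

Now suppose that $W_e\ne L$, and let $n\notin K$. Then $\sigma$ followed by infinitely many copies of $w(n,g,p)$ is advice for $L$. On this advice $\mathbf M$ must eventually abandon $e$, so $n\in V_d(L,g)$. Hence $d$ is a key, which proves (ii). ∎

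CLAIM 2. *The condition is sufficient.*

*Proof.* Fix a recursive $\kappa$ with $x\in W_i\Leftrightarrow\kappa(i,x)\in K$. Let $L\in\mathscr L$, and let $G$ be advice for $L$. The learner runs the given machine and restarts the following procedure whenever that machine changes its output. We may therefore assume that $\langle e,d\rangle$ is the final output.

Call a pair $(i,m)$ *rejected* if $W_i\not\subseteq L$, or if $\kappa(i,x)\in V_d(L,G(j))$ for some $x\in L$ and $j\ge m$. Being rejected is uniformly r.e. in $L$ and $G$. If $W_i=L$ and $W_{G(j)}=L$ for all $j\ge m$, then $(i,m)$ is not rejected, because $d$ is safe. So the learner can converge to the least pair $(i,m)$ that is not rejected. It outputs a canonical grammar for $W_i\cup W_e$ as long as it has found no element of $W_e-L$, and outputs $i$ once it has found one.

These outputs converge, and $W_i\subseteq L$. If $W_e=L$, the limit is correct. Otherwise $d$ is a key. Any $x\in L-W_i$ would then satisfy $\kappa(i,x)\in\overline K=V_d(L,G(j))$ for all large $j$, so that $(i,m)$ would be rejected. Thus $W_i=L$, and the limit is again correct. ∎

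This completes the proof of Theorem 1. ∎

COROLLARY 1. *If $\mathscr L\in\mathbf{SInfEx}$, then the incomplete members of $\mathscr L$ form a class in* **InfEx**.

*Proof.* These languages have no key, so $e$ is a grammar for them. ∎

Next we show that keys can be easier to find than grammars. For an infinite binary sequence $\alpha$, let

$$L_\alpha=\{\tau\in\{0,1\}^*\mid\tau\text{ lexicographically precedes }\alpha[|\tau|]\}.$$

Each bit of $L_\alpha$ is computed from finitely many bits of $\alpha$. Conversely, $\alpha[\ell]$ is the first string of length $\ell$ outside $L_\alpha$. Let

$$\mathscr O=\{L_\alpha\mid\alpha\text{ is random and }L_\alpha\text{ is r.e.}\}.$$

The sequences $\alpha$ occurring here are exactly the binary expansions of Chaitin's Ω numbers, the halting probabilities of universal prefix-free machines [Cha75, CHKW01, KuS01]. Identifying $\mathscr O$ amounts to reading the digits of such a number and finding a program that approximates it from below.

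THEOREM 2. *$\mathscr O\in\mathbf{SInfEx}$. However, there is no $\varepsilon>0$ for which a probabilistic machine* **InfBc**-*identifies every member of $\mathscr O$ with probability at least $\varepsilon$. In particular, $\mathscr O$ is not a finite union of classes in* **InfBc**.

*Proof.* The positive part is a uniform version of Chaitin's argument that Ω computes $K$.

CLAIM 3. *Some machine converges on each $L\in\mathscr O$ to a key for $L$.*

*Proof.* Write $\ell(b,g,x)=b+g+x+2$. We define open sets $U_b$. For each $g\in N$ and $x\in K$, take the lexicographically first string of length $\ell(b,g,x)$ outside $W_{g,s_x}$, if there is one, and put all its infinite extensions into $U_b$. The sets $U_b$ are uniformly effectively open. The measure of $U_b$ is at most $\sum_{g,x}2^{-\ell(b,g,x)}=2^{-b}$.

Let $L=L_\alpha\in\mathscr O$. As $\alpha$ is random, a machine can converge to the least $b$ with $\alpha\notin U_b$. From $b$ it computes $d$ such that

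$$V_d(L,g)=\{x\mid(\exists s)[x\notin K_s,\text{ and }W_{g,s}\text{ and }L\text{ agree on strings of length }\ell(b,g,x)]\}.$$

Let $W_g=L$. Every $x\notin K$ belongs to $V_d(L,g)$. Suppose that some $x\in K$ belongs to it, with witness $s$. Then $s\le s_x$, so $W_{g,s}\subseteq W_{g,s_x}\subseteq L$. The first string of length $\ell(b,g,x)$ outside $W_{g,s_x}$ is therefore an initial segment of $\alpha$. This gives $\alpha\in U_b$, a contradiction. Hence $d$ is a key. ∎

Keys are safe, so $\mathscr O\in\mathbf{SInfEx}$ by Theorem 1.

CLAIM 4. *For no $\varepsilon>0$ does a probabilistic machine* **InfEx**-*identify every member of $\mathscr O$ with probability at least $\varepsilon$.*

*Proof.* Suppose that $\mathbf M$ does. Let $\mathcal Q$ be a nonempty $\Pi^0_1$ class of random sequences. For finite $E\subseteq N$, let $\pi(\alpha,E,n)$ be the probability that all outputs of $\mathbf M$ on $L_\alpha$ from step $n$ on lie in $E$. This is the infimum of a sequence of rationals, each computed from finitely many bits of $\alpha$. So for rational $r$,

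$$\mathcal Q(E,n,r)=\{\alpha\in\mathcal Q\mid\pi(\alpha,E,n)\ge r\}$$

is a $\Pi^0_1$ class.

Let $\theta$ be the supremum of $\pi(\alpha,E,n)$ over all $\alpha\in\mathcal Q$, all finite $E$ and all $n$. Choose $E$, $n$ and a rational $r>\theta-\varepsilon/2$ such that $\mathcal Q(E,n,r)\ne\varnothing$. By (F3) this class has no isolated member, so it meets infinitely many pairwise disjoint cylinders. If $\alpha$ is its leftmost member in one of these cylinders, then $L_\alpha$ is r.e. by (F1). Since $E$ is finite, we can choose $\alpha\in\mathcal Q(E,n,r)$ such that $L_\alpha\in\mathscr O$ and $E$ contains no grammar for $L_\alpha$.

With probability at least $\varepsilon$, $\mathbf M$ converges to a grammar for $L_\alpha$. Hence $\pi(\alpha,E',n')\ge\varepsilon/2$ for some finite set $E'$ of grammars for $L_\alpha$ and some $n'\ge n$. Because $E\cap E'=\varnothing$, the two events are disjoint. Thus

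$$\pi(\alpha,E\cup E',n')\ge r+\varepsilon/2>\theta,$$

a contradiction. ∎

As in the proof of [Ful02, Theorem 1], the outputs of an **InfBc** learner can be passed as advice to the **SInfEx** learner for $\mathscr O$. Claim 4 therefore holds for **InfBc** as well. Finally, a finite union of **InfBc** classes is identified with a fixed positive probability by choosing one of the machines at random. ∎

COROLLARY 2. *Let $B$ be r.e. Some class of languages recursive in $B$ belongs to $\mathbf{SInfEx}-\mathbf{InfEx}$ if and only if $B$ is complete.*

We turn to advisers. A machine with oracle $\Lambda$ sees advice for all r.e. languages at once. It may also be designed for that one $\Lambda$, so the locking argument of Claim 1, which varies the advice, does not apply to it.

THEOREM 3. *Let $P_0,P_1,\dots$ be problems all of whose instances are low, and let $k_0,k_1,\dots$ be positive integers. Suppose that, for each $i$, no $k_i$ machines solve $P_i$. Then there is an adviser $\Lambda$ such that, for each $i$, no $k_i$ machines with oracle $\Lambda$ solve $P_i$.*

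*Proof.* We build $\Lambda$ by finite extensions, making promises about its values along finitely many sets at a time. Promises along r.e. sets make $\Lambda$ an adviser. Promises along other sets keep machines from changing their minds. The idea of asking whether some side condition blocks a computation, and then choosing a low one, is familiar from [CJS01]. Here we must also be able to recognize blocking promises in the limit without checking whether their grammars are correct. Claim 7 repairs the incorrect ones afterwards.

*Tracks.* A *mask* is a finite list $t$ of pairs $(n,p)$. Masks act on numbers. The empty list acts as the identity, and the list $t^\frown(n,p)$ sends $r$ to $t(w(n,r,p))$. A mask is *transparent* if all its first components lie outside $K$. In that case $W_{t(r)}=W_r$ for all $r$, by (1).

A *track* is a triple $(Y,t,p)$ consisting of a set, a mask and a number. It *allows* the numbers in $t(R(Y,p))$. It is *proper* if

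- $Y\le_T K$,
- $t$ is transparent, and
- either $Y$ is not r.e. or $W_p=Y$.

Every track allows some number. By Lemma 1(b), a proper track whose set $Y$ is r.e. allows only grammars for $Y$.

*Conditions.* A *table of height $h$* is a map from the binary strings of length less than $h$ to $N$. Let $\lambda$ be such a table, and let $\mathcal T$ be a set of tracks. A table $\mu\supseteq\lambda$ is a *$\mathcal T$-extension* of $\lambda$ if each $(Y,t,p)\in\mathcal T$ allows $\mu(Y[n])$ whenever $n\ge h$ and this value is defined.

A *condition* is a pair $(\lambda,\mathcal T)$, where $\lambda$ is a table of some height $h$ and $\mathcal T$ is a finite set of proper tracks whose strings $Y[h]$ are pairwise different. A condition $(\mu,\mathcal T')$ *extends* $(\lambda,\mathcal T)$ if $\mathcal T'\supseteq\mathcal T$ and $\mu$ is a $\mathcal T$-extension of $\lambda$. This relation is transitive.

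Every condition has extensions of arbitrarily large height, since each new string lies on at most one track. For each r.e. $L$, every condition also has an extension containing a track with set $L$. Indeed, if there is no such track yet, raise the height until $L$ has separated from the sets of all tracks. Then add $(L,t,p)$ with $t$ empty and $W_p=L$.

*Feasible outcomes.* For Claims 5–8, fix a condition $c=(\lambda,\mathcal T)$ and oracle machines $\mathbf M_1,\dots,\mathbf M_k$. A computation with a table as oracle is undefined if it asks a question outside the table.

An *outcome* is a partial map $u$ from $\{1,\dots,k\}$ to $N$. A table $\mu$ *violates* $(u,m)$ *on* $X$ if, for some $j\in\operatorname{dom}u$ and $n\ge m$, the value $\mathbf M_j^\mu(X[n])$ is defined and differs from $u(j)$.

A *proposal* consists of

- a $\mathcal T$-extension $\mu$ of $\lambda$, of height $h$ say,
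- a set $B$ of strings of length $h$, and
- a transparent mask $t_\nu$ and a number $p_\nu$ for each $\nu\in B$.

We require that for each $(Y,t,p)\in\mathcal T$, the string $\nu=Y[h]$ lies in $B$ and $(t_\nu,p_\nu)=(t,p)$.

An outcome $u$ is *feasible for* $X$ if there are a proposal, a number $m$, and sets $Z_\nu$ with $Z_\nu[h]=\nu$ for $\nu\in B$, such that the tracks $\mathcal S=\{(Z_\nu,t_\nu,p_\nu)\mid\nu\in B\}$ have the following property:

$$\text{no }\mathcal S\text{-extension of }\mu\text{ violates }(u,m)\text{ on }X.\tag{2}$$

The tracks in $\mathcal S$ need not be proper. Every condition extending $c$ gives a proposal in the obvious way. In particular, the empty outcome is always feasible.

CLAIM 5. *Feasibility of $u$ for $X$ is $\Sigma^0_2(X)$, uniformly in $u$ and $X$.*

*Proof.* The finitely many sets occurring in $\mathcal T$ are recursive in $K$, and so is transparency of masks. By Lemma 1(a), the set of proposals is r.e. in $K$, hence $\Sigma^0_2$.

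Given a proposal, $u$ and $m$, failure of (2) is r.e. in $X$ and the tuple $(Z_\nu)_{\nu\in B}$, again by Lemma 1(a). The tuples that satisfy (2) and have the prescribed initial segments thus form a $\Pi^0_1(X)$ class, uniformly. By (F1), its nonemptiness is $\Pi^0_1(X)$. ∎

CLAIM 6. *If $u$ is not feasible for $X$, then for every $m$, every condition extending $c$ has an extension whose table violates $(u,m)$ on $X$.*

*Proof.* Let $(\mu,\mathcal T')$ extend $c$. It supplies a proposal and sets $Z_\nu$ for which $\mathcal S=\mathcal T'$. Since (2) fails, some $\mathcal T'$-extension $\mu'$ of $\mu$ violates $(u,m)$ on $X$. Take $(\mu',\mathcal T')$. ∎

CLAIM 7. *If $X$ is low and $u$ is feasible for $X$, then there are $m$ and a condition $c'$ extending $c$ such that no extension of $c'$ has a table violating $(u,m)$ on $X$.*

*Proof.* Take a proposal and a number $m$ witnessing feasibility. Apply (F2) to the class in the proof of Claim 5. We obtain a tuple $Z=(Z_\nu)_{\nu\in B}$ satisfying (2) such that $X\oplus Z$ is low. Thus each $Z_\nu$ is recursive in $K$, and $K\not\le_T X\oplus Z$.

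First we separate the tracks. Choose $h'\ge h$ so that different sets occurring in $\mathcal T\cup\mathcal S$ have different initial segments of length $h'$. Extend $\mu$ to a table $\mu'$ of height $h'$ as follows. A new string extending some $\nu\in B$ receives a value in $t_\nu(R(\varnothing,p_\nu))$, and any other new string receives $0$. Every track of $\mathcal T\cup\mathcal S$ that passes through $\nu$ has mask $t_\nu$ and number $p_\nu$, and so allows this value. Hence $\mu'$ is both a $\mathcal T$-extension and an $\mathcal S$-extension of $\mu$. In particular, (2) holds with $\mu'$ in place of $\mu$.

Next we repair the tracks of $\mathcal S$ that are not proper. If $(Z_\nu,t_\nu,p_\nu)$ is such a track, then $Z_\nu$ is r.e., and we choose a grammar $q_\nu$ for it. For each $n$, let $\mathcal S_n$ result from $\mathcal S$ by replacing every such track with

$$(Z_\nu,\ t_\nu{}^\frown(n,p_\nu),\ q_\nu).$$

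Put

$$H=\{n\mid\text{some }\mathcal S_n\text{-extension of }\mu'\text{ violates }(u,m)\text{ on }X\}.$$

This set is r.e. in $X\oplus Z$.

Suppose that $n\in K$. A number allowed by a replacement track has the form $t_\nu(w(n,r,p_\nu))$ with $r\in R(Z_\nu,q_\nu)$. Lemma 1(b) gives $W_r=Z_\nu$, and then Lemma 1(c) gives $w(n,r,p_\nu)\in R(Z_\nu,p_\nu)$. So the original track allows the number too. Every $\mathcal S_n$-extension of $\mu'$ is therefore an $\mathcal S$-extension, and $n\notin H$.

We have shown that $H\subseteq\overline K$. Equality would imply $K\le_T X\oplus Z$. So we can fix $n\notin K\cup H$. As $n\notin K$, all tracks in $\mathcal S_n$ are proper.

Let $c'=(\mu',\mathcal T\cup\mathcal S_n)$. If some $Z_\nu$ is the set of a track in $\mathcal T$, then $(Z_\nu,t_\nu,p_\nu)$ is that very track, so it is proper and was not replaced. Different tracks of $c'$ thus have different sets, and these sets differ below $h'$. Hence $c'$ is a condition extending $c$. The table of any extension of $c'$ is an $\mathcal S_n$-extension of $\mu'$. Since $n\notin H$, it does not violate $(u,m)$ on $X$. ∎

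CLAIM 8. *Let $P$ be a problem that no $k$ machines without oracle solve. Then there are an instance $X$ and an outcome $u$ feasible for $X$ such that no value of $u$ lies in $P(X)$, and no extension of $u$ by one argument is feasible for $X$.*

*Proof.* By Claim 5, feasibility can be written as $(\exists y)(\forall z)\,\Theta(X[z],u,y)$ with $\Theta$ recursive. Given $X$, let $u_0$ be empty. Let $(u_i,y_i)$ be the least pair, if there is one, such that $u_i$ extends $u_{i-1}$ by exactly one argument and $(\forall z)\,\Theta(X[z],u_i,y_i)$. This chain ends after at most $k$ steps.

Define machines $\mathbf M'_1,\dots,\mathbf M'_k$ without oracle as follows. On $X[n]$ they compute the same chain, considering only pairs below $n$ and only $z\le n$. The machine $\mathbf M'_i$ outputs the value added at step $i$, or $0$ if there is no such step. By induction on $i$, if $u_i$ exists, then the first $i$ steps are computed correctly for all large $n$. In that case $\mathbf M'_i$ converges to the value added in $u_i$.

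These $k$ machines fail to solve $P$ on some instance $X$. The last outcome in the chain for $X$ is as required. ∎

*Construction.* Start with the empty table and no tracks. We build a sequence of conditions, each extending the previous one, by attending to a list of tasks. A task may add countably many further tasks, and we dovetail so that every task is eventually reached. The initial tasks are the following.

1. For each $h$, reach height at least $h$.
2. For each r.e. $L$, include a track with set $L$.
3. For each $i$ and each list of $k_i$ oracle machines, defeat these machines on $P_i$.

We have already seen how to carry out tasks of the first two kinds. For a task of the third kind, let $c$ be the current condition. Take $X$ and $u$ from Claim 8, and pass to the condition $c'$ of Claim 7, with its number $m$. For each $j\in\{1,\dots,k_i\}-\operatorname{dom}u$, each $e$ and each $m'\ge m$, add the task of making the table violate $(u\cup\{(j,e)\},m')$ on $X$. By Claim 6, each added task can be carried out whenever it is reached.

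Let $\Lambda$ be the union of the tables. It is total. Along each r.e. language $L$, almost all its values are allowed by a proper track with set $L$. So $\Lambda$ is an adviser.

Consider a task of the third kind, with its $X$, $u$ and $m$. No table in the sequence violates $(u,m)$ on $X$. For $j\in\operatorname{dom}u$, the only possible limit of $\mathbf M_j^\Lambda$ on $X$ is therefore $u(j)$, which is not in $P_i(X)$. For $j\notin\operatorname{dom}u$, the violations of $(u\cup\{(j,e)\},m')$ must come from $\mathbf M_j$. So for every $e$, this machine infinitely often outputs a number other than $e$, and it does not converge. Hence the machines do not solve $P_i$. ∎

COROLLARY 3. *A class of low r.e. languages is in* **InfEx** *if and only if it is in $\mathbf{InfEx}[\Lambda]$ for every adviser $\Lambda$. This equivalence fails for arbitrary classes of r.e. languages.*

*Proof.* Apply Theorem 3 to the problem that assigns to each member of the class its grammars. The class $\mathscr O$ is a counterexample to the unrestricted statement. ∎

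COROLLARY 4. *There is an oracle that is not high and relative to which all r.e. languages are* **InfBc**-*identifiable.*

*Proof.* Consider the problem whose instances are the singletons $\{n\}$, the only solution for $\{n\}$ being the bit $K'(n)$. By the limit lemma, a single machine with oracle $\Lambda$ solves it if and only if $\Lambda$ is high. No machine without oracle solves it, so Theorem 3 applies. ∎

The last corollary shows that the negative examples are essential in Theorem 2. It also answers Fulk's question. As in [Ful02], $\mathbf{ExGen}_{0,1}$ denotes **InfEx** restricted to classes of recursive languages.

COROLLARY 5. (a) $\mathbf{STxtEx}=\mathbf{TxtEx}$. (b) $\mathbf{CSTxtEx}=\mathbf{ExGen}_{0,1}$.

*Proof.* (a) Let $\mathscr L\in\mathbf{STxtEx}$. Take as instances the graphs of recursive texts for members of $\mathscr L$, and as solutions the grammars for the enumerated language. Any adviser provides advice for the graph, and this converts effectively into advice for the language. So the problem is solvable by one machine relative to every adviser. By Theorem 3, one machine solves it without an oracle. A class that is **TxtEx**-identifiable on all recursive texts is in **TxtEx** [BB75]. The reverse inclusion is trivial.

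(b) Let $\mathscr L\in\mathbf{CSTxtEx}$, and let $\Lambda$ be an adviser. From the characteristic sequence of a recursive $L$, a machine with oracle $\Lambda$ can produce a text for $L$ and the advice $n\mapsto\Lambda(\overline L[n])$ for $\overline L$. Thus $\mathscr L\in\mathbf{InfEx}[\Lambda]$, and Corollary 3 applies. The reverse inclusion is [Ful02, Theorem 2]. ∎

## 4. CONCLUSIONS

We have determined what a semantically convergent sequence of grammars adds to complete data about an r.e. language. It lets the learner substitute a key for a grammar, and nothing more (Theorem 1). This is of no value for incomplete languages, but it makes the Ω numbers identifiable (Theorem 2). For recursive and low inputs, even free access to a source of such sequences for all r.e. languages guarantees no gain on any given problem (Theorem 3).

We do not know whether Corollary 3 extends from low to all incomplete r.e. languages. More generally, we do not know whether every class that is identifiable relative to every adviser belongs to **SInfEx**.
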